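# AREA MONOTONICITY AND THE CONVERGENCE OF RESOLVENT METHODS FOR MIXED QUASI VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-step and multi-step resolvent methods for mixed quasi variational inequalities in a Hilbert space. The operator is Lipschitz continuous. The bifunction is skew-symmetric, convex and lower semicontinuous in its first argument, and satisfies a Lipschitz-type condition. We prove that the methods converge for all small step sizes, on every bounded domain and for every strongly skew-symmetric bifunction of this kind, if and only if the operator is *area monotone*, that is, its flux out of every triangle is nonnegative. For a smooth operator on $\mathbb R^n$, this means that the two smallest eigenvalues of the symmetrized Jacobian have a nonnegative sum. No Minty condition and no compactness are needed. If the bifunction is only skew-symmetric, a regularized method finds an $\epsilon$-solution on a bounded domain in $O(\epsilon^{-4})$ iterations, independently of the dimension. If triangles are replaced by tetrahedra, approximate solutions need not exist in infinite dimension.

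2020 *Mathematics Subject Classification*: 49J40, 47J20, 65K15.

*Key words and phrases*: Mixed quasi variational inequalities, skew-symmetric bifunctions, resolvent operator, nonmonotone operators, area contraction.

## 1. INTRODUCTION

A mixed quasi variational inequality couples an operator $T$ with a bifunction $\varphi(v,u)$, which represents a nonsmooth convex cost depending on the unknown solution. The usual numerical methods freeze the second argument of $\varphi$ and apply the resolvent of the resulting convex function one or more times per iteration, see [2, 4, 14]. Their analysis rests on the skew-symmetry of $\varphi$ and on a monotonicity assumption for $T$. This raises the question of how weak the assumption on $T$ can be, if it is to serve for every skew-symmetric bifunction.

Bnouhachem, Noor, Massaq and Zhaohan [4] proposed pseudomonotonicity. Their proof uses, at a solution $u^*$, the inequality
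$$\langle Tv,v-u^*\rangle+\varphi(v,u^*)-\varphi(u^*,u^*)\ge 0,$$
see [4, (3.16)]. This does not follow from the pseudomonotonicity of $T$. Indeed, any given point $u^*$ is a solution for $\varphi(v,u)=-\langle Tu^*,v\rangle$, and the inequality then reads $\langle Tv-Tu^*,v-u^*\rangle\ge0$. Hence it holds for all bifunctions only if $T$ is monotone. Much of the later work on nonmonotone problems places its hypothesis on the whole problem, for example pseudomonotonicity of the sum [5], the Minty condition [1, 9, 16], or the weak Minty condition [6]. These hypotheses can be destroyed by adding a linear term to $\varphi$.

A different idea comes from ordinary differential equations. Hartman and Olech [7] used the sum of two eigenvalues of the symmetrized Jacobian in stability theory. Smith [15] and Li and Muldowney [11, 12] proved that bounded trajectories of dissipative $C^1$ flows in $\mathbb R^n$ which contract areas converge to equilibria; see [18] for a recent account. Their proofs exclude closed orbits by contracting a spanning surface, and then apply the closing lemma. This argument gives no rate, and it does not cover nonsmooth terms or iterations with a fixed step.

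Motivated by this work, we show that area contraction is exactly what resolvent methods with small steps need. Throughout, $T$ is Lipschitz continuous and $\varphi$ is admissible in the sense of Definition 2.1, which includes a Lipschitz-type condition. We prove the following results.

- If $T$ is strongly area monotone and the step is small, the iterates either converge in norm to a solution or tend to infinity. On a bounded domain this gives existence and a dimension-free rate (Theorem 3.2).
- If $T$ is area monotone and the domain is bounded, a regularized method finds an $\epsilon$-solution in $O(\epsilon^{-4})$ iterations (Theorem 3.3).
- Area monotonicity is necessary and sufficient for convergence with small steps for all strongly skew-symmetric bifunctions on bounded domains (Theorem 3.4).
- The analogous condition for volumes does not ensure the existence of approximate solutions in infinite dimension (Theorem 3.5).

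We take the idea of contracting a spanning surface from [11, 15]. The new step is to apply it to arbitrary pieces of a discrete orbit, closed by a chord. This gives an inequality (Theorem 3.1) which replaces both the closing lemma and the usual decrease of the distance to a solution.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space and let $K\subset H$ be nonempty, closed and convex. Given a Lipschitz operator $T\colon K\to H$ and a bifunction $\varphi\colon K\times K\to\mathbb R$, we look for $u\in K$ such that
$$\langle Tu,v-u\rangle+\varphi(v,u)-\varphi(u,u)\ge0,\quad\forall\, v\in K. \tag{2.1}$$
This is the *mixed quasi variational inequality*. It is a mixed variational inequality if $\varphi$ does not depend on its second argument, and a classical variational inequality if $\varphi=0$. We call $u\in K$ an *$\epsilon$-solution* if (2.1) holds with right-hand side $-\epsilon\|v-u\|$.

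For $g\colon K\times K\to\mathbb R$, let $M(g)$ be the smallest constant such that
$$|g(v,u)-g(w,u)-g(v,u')+g(w,u')|\le M(g)\|v-w\|\,\|u-u'\|,\quad\forall\, u,u',v,w\in K.$$

**Definition 2.1.** The bifunction $\varphi$ is *skew-symmetric* if
$$\varphi(u,u)-\varphi(u,v)-\varphi(v,u)+\varphi(v,v)\ge\sigma\|u-v\|^2,\quad\forall\, u,v\in K,$$
holds with $\sigma=0$, and *strongly skew-symmetric* if it holds with some $\sigma>0$. It is *admissible* if it is skew-symmetric, $M(\varphi)<\infty$, and each $\varphi(\cdot,u)$ is convex and lower semicontinuous.

Conditions of this kind go back to Antipin [2]. They require no smoothness in the first argument. For example, $h(v)+\langle Au,v\rangle$ is admissible if $h$ is convex and lower semicontinuous and $A$ is monotone and Lipschitz.

Monotonicity says that the flux of $T$ through the two ends of every segment is nonnegative. We replace segments by triangles.

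**Definition 2.2.** The operator $T$ is *area monotone with modulus* $\mu\ge0$ if
$$\int_{\partial\triangle}\langle Tu,\nu\rangle\,ds\ \ge\ \mu\,\operatorname{area}(\triangle)$$
for every nondegenerate triangle $\triangle\subset K$, where $\nu$ is the outer unit normal in the plane of $\triangle$. We say *area monotone* if $\mu=0$ and *strongly area monotone* if $\mu>0$.

**Remark 2.1.** By the divergence theorem, a $C^1$ operator on $H$ has modulus $\mu$ if and only if the trace of its derivative on every plane is at least $\mu$. In $\mathbb R^n$ this reads $\lambda_1+\lambda_2\ge\mu$, where $\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of the symmetrized Jacobian. Monotonicity is $\lambda_1\ge0$. Area monotone operators form a convex cone which contains the monotone Lipschitz operators, and $\sigma I$ has modulus $2\sigma$.

**Example 2.1.** For distinct points $a_1,\dots,a_N$, with $N\ge2$, a number $s>0$ and a bounded skew-adjoint operator $Q$, let
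$$Tu=Qu+\sum_{l=1}^N\frac{u-a_l}{s^2+\|u-a_l\|^2}.$$
The derivative of the $l$th term has trace at least $2s^2/(s^2+\|u-a_l\|^2)^2$ on every plane. Thus $T$ is strongly area monotone on bounded sets. For small $s$, it has a nondegenerate zero near each $a_l$.

The weak Minty condition, $\langle Tu,u-u^*\rangle\ge-c\|Tu\|^2$ for all $u$, fails for every $u^*$ and $c$. To see this, take one of these zeros $u'\ne u^*$, and a point $u$ near $u'$ with $Tu=-t(u'-u^*)$ and $t>0$ small.

**Definition 2.3.** For $\rho>0$, $u\in K$ and $z\in H$, the *resolvent* $J_{\varphi(u)}[z]$ is the minimizer of $\rho\varphi(\cdot,u)+\frac12\|\cdot-z\|^2$ over $K$. It is the unique $w\in K$ such that
$$\langle w-z,v-w\rangle+\rho\varphi(v,u)-\rho\varphi(w,u)\ge0,\quad\forall\, v\in K. \tag{2.2}$$

**Lemma 2.1.** *If $\varphi$ is admissible, then*
$$\|J_{\varphi(u)}[z]-J_{\varphi(u')}[z']\|\le\|z-z'\|+\rho M(\varphi)\|u-u'\|. \tag{2.3}$$
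*If also $\rho M(\varphi)<1$, the equation $w=J_{\varphi(w)}[z]$ has a unique solution $w=R(z)$, and $R\colon H\to K$ is nonexpansive.*

*Proof.* Let $w,w'$ be the two resolvents in (2.3). Adding the two inequalities (2.2), we get
$$\|w-w'\|^2\le\langle z-z',w-w'\rangle+\rho\{\varphi(w',u)-\varphi(w,u)+\varphi(w,u')-\varphi(w',u')\}.$$
This gives (2.3), and the contraction principle then defines $R$. If $u=w$ and $u'=w'$, the term in braces is nonpositive by skew-symmetry, so $R$ is nonexpansive. □

We next introduce the area spanned by a polygon. A *chain* is a finite formal sum of edges $[a,b]$ with $a,b\in K$, subject to $[b,a]=-[a,b]$ and $[a,a]=0$. A *closed polygon* is a chain $[a_0,a_1]+\dots+[a_n,a_0]$, and a *cycle* is a sum of closed polygons. For a cycle $Z$, set
$$\mathcal A(Z)=\inf\Big\{\sum_l\operatorname{area}(a_l,b_l,c_l):\ Z=\sum_l\big([a_l,b_l]+[b_l,c_l]+[c_l,a_l]\big)\Big\}.$$
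The function $\mathcal A$ is even and subadditive. Joining one vertex to all the others shows that
$$\mathcal A(Z)\le\ell^2/4\quad\text{for a closed polygon } Z\text{ of length }\ell. \tag{2.4}$$

The following lemma is an elementary Stokes inequality for bifunctions, in the spirit of Young [19] and Whitney [17].

**Lemma 2.2.** *If $M(g)<\infty$, there is an additive function $I_g$ on chains such that, for all $a,b,y\in K$ and every cycle $Z$,*
$$|I_g[a,b]-g(b,y)+g(a,y)|\le M(g)\|b-a\|\max\{\|a-y\|,\|b-y\|\}, \tag{2.5}$$
$$|I_g(Z)|\le6M(g)\,\mathcal A(Z). \tag{2.6}$$

*Proof.* Divide the segment from $a$ to $b$ by points $a_l$, choose $\xi_l$ between $a_{l-1}$ and $a_l$, and form the sum $\sum_l\{g(a_l,\xi_l)-g(a_{l-1},\xi_l)\}$. Passing to a common refinement shows that two such sums of mesh at most $\eta$ differ by at most $2\eta M(g)\|b-a\|$. Let $I_g[a,b]$ be their limit. It is antisymmetric and additive under subdivision. Replacing every $\xi_l$ by $y$ gives (2.5).

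It suffices to bound $I_g$ on the boundary of a triangle $\triangle$ by $6M(g)\operatorname{area}(\triangle)$. For a degenerate triangle the value is zero. Otherwise, cut $\triangle$ by a square grid of side $\eta$ in its plane. There are $\eta^{-2}(\operatorname{area}(\triangle)+o(1))$ pieces, each of perimeter at most $4\eta$ and diameter at most $\sqrt2\eta$. Applying (2.5) with one point $y$ of a piece, we see that its boundary contributes at most $6M(g)\eta^2$ in absolute value. The inner edges cancel, and we let $\eta\to0$. □

For a map $\Phi\colon K\to K$ and $n\ge1$, define an additive map on chains by
$$\Phi_n[a,b]=\sum_{l=1}^n[\Phi a_{l-1},\Phi a_l],\qquad a_l=a+\frac ln(b-a).$$

**Lemma 2.3.** *Let $T$ be $L$-Lipschitz and area monotone with modulus $\mu\le L$. Let $R\colon H\to K$ be nonexpansive, $Su=R(u-\rho Tu)$ and $\Phi=S^m$. Then, for every cycle $Z$,*
$$\limsup_{n\to\infty}\mathcal A(\Phi_nZ)\le(1-\rho\mu+\rho^2L^2)^m\mathcal A(Z). \tag{2.7}$$

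*Proof.* Put $\theta=1-\rho\mu+\rho^2L^2$. For a linear map $U\colon\mathbb R^2\to H$, write $\mathcal J(U)=\sqrt{\det U^*U}$. Let $X$ be a Lipschitz map from the standard triangle of $\mathbb R^2$ into $K$. Lipschitz maps from planar domains into a Hilbert space are differentiable almost everywhere [3]. Hence, at almost every $x$, the maps $X$, $T\circ X$ and $S\circ X$ have derivatives $U$, $V$ and $W$. They satisfy
$$\|Vh\|\le L\|Uh\|,\qquad\|Wh\|\le\|(U-\rho V)h\|,\qquad\forall\, h\in\mathbb R^2.$$

We claim that $\mathcal J(W)\le\theta\mathcal J(U)$. If $U$ is not injective, both sides vanish. Otherwise, choose $h_1,h_2$ such that the vectors $e_i=Uh_i$ are orthonormal. The triangle with vertices $X(x)$, $X(x+th_1)$, $X(x+th_2)$ lies in $K$. Its point with affine coordinates $(\alpha_1,\alpha_2)$ is within $o(t)$ of $X(x+t\alpha_1h_1+t\alpha_2h_2)$. At that point, $T$ therefore equals
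$$TX(x)+t\alpha_1Vh_1+t\alpha_2Vh_2+o(t),$$
uniformly in $(\alpha_1,\alpha_2)$. A constant field has zero flux. Dividing the inequality of Definition 2.2 by $t^2$ and letting $t\to0$, we obtain $\langle Vh_1,e_1\rangle+\langle Vh_2,e_2\rangle\ge\mu$. Thus
$$\frac{\mathcal J(W)}{\mathcal J(U)}\le\|e_1-\rho Vh_1\|\,\|e_2-\rho Vh_2\|\le\frac12\sum_{i=1}^2\|e_i-\rho Vh_i\|^2\le\theta,$$
which proves the claim.

Now let $X$ be the affine parametrization of a triangle $\triangle\subset K$, possibly degenerate. Using the claim $m$ times, we get
$$\int\mathcal J(D(\Phi\circ X))\le\theta^m\operatorname{area}(\triangle).$$
Divide the standard triangle into $n^2$ congruent triangles, and let $X_n$ be the piecewise affine interpolant of $\Phi\circ X$. The chain $\Phi_n(\partial\triangle)$ is the sum of the boundaries of the $n^2$ image triangles, whose total area is $\int\mathcal J(DX_n)$. The derivatives $DX_n$ are uniformly bounded and converge almost everywhere to $D(\Phi\circ X)$. Hence $\limsup_n\mathcal A(\Phi_n(\partial\triangle))\le\theta^m\operatorname{area}(\triangle)$. Summing over a representation of $Z$ and taking the infimum proves (2.7). □

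Up to and including Theorem 3.3, we assume the following.

- The bifunction $\varphi$ is admissible.
- The operator $T$ is Lipschitz continuous, and $L>0$ satisfies $\operatorname{Lip}(T)+M(\varphi)\le L$.

We do not assume that (2.1) has a solution.

## 3. MAIN RESULTS

In this section, we analyze the resolvent method with $p$ steps per iteration. The case $p=1$ is the forward-backward method, and $p=2$ is the extragradient method [2, 10].

**Algorithm 3.1**

Step 1. Choose $u^0\in K$, an integer $p\ge1$ and $\rho>0$. Set $k=0$.

Step 2. Starting from $P_0u^k=u^k$, compute
$$P_lu^k=J_{\varphi(P_{l-1}u^k)}\big[u^k-\rho T(P_{l-1}u^k)\big],\qquad l=1,\dots,p.$$

Step 3. Set $u^{k+1}=P_pu^k$, increase $k$ by one and go to Step 2.

We write
$$P=P_p,\qquad q=\rho L,\qquad f(v,u)=\langle Tu,v\rangle+\varphi(v,u),$$
so that $M(f)\le L$. The map $Su=R(u-\rho Tu)$, with $R$ from Lemma 2.1, is $(1+q)$-Lipschitz. It is used only in the analysis.

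**Lemma 3.1.** *Let $q\le1/3$. Then each $P_l$ is Lipschitz with constant $1/(1-q)\le1+2q$. For $u\in K$, put $y=P_{p-1}u$, $w=Pu$ and $\delta=\|w-u\|$. Then*
$$\|y-w\|\le\delta,\qquad\|Su-w\|\le3q\delta, \tag{3.1}$$
$$\rho\{f(w,y)-f(v,y)\}\le\langle w-u,v-w\rangle,\quad\forall\, v\in K, \tag{3.2}$$
*and $w$ is a $(2\delta/\rho)$-solution. In particular, fixed points of $P$ solve* (2.1).

*Proof.* By (2.3), the map $(u,y)\mapsto J_{\varphi(y)}[u-\rho Ty]$ is $1$-Lipschitz in $u$ and $q$-Lipschitz in $y$. The first assertion follows by induction.

The numbers $t_l=\|P_lu-P_{l-1}u\|$ satisfy $t_l\le q^{l-1}t_1$, and so $\delta\ge t_1/2$. For $p\ge2$ this gives $\|y-w\|\le qt_1\le\delta$. For $p=1$ we have $\|y-w\|=\delta$. Using (2.3) again, we get
$$\|Su-w\|\le\rho\operatorname{Lip}(T)\|u-y\|+\rho M(\varphi)\|Su-y\|\le2q\delta+q\|Su-w\|,$$
which completes (3.1). Inequality (3.2) is (2.2). Replacing $y$ by $w$ in it gives $f(v,w)-f(w,w)\ge-(\rho^{-1}+L)\delta\|v-w\|$. □

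Up to and including Theorem 3.2, we suppose that $T$ is area monotone with modulus $\mu\in(0,L]$ and that
$$0<\rho\le10^{-5}\mu/L^2. \tag{3.3}$$
We have not optimized the numerical constants. Put $\kappa=L/\mu\ge1$, so that $q\kappa\le10^{-5}$. For the iterates and for $i<j$, define
$$\delta_k=\|u^{k+1}-u^k\|,\qquad d_{ij}=\|u^j-u^i\|,\qquad E_{ij}=\sum_{k=i}^{j-1}\delta_k^2,$$
$$Z_{ij}=\sum_{k=i}^{j-1}[u^k,u^{k+1}]+[u^j,u^i].$$
The next lemma uses the fact that a suitable power of $S$ contracts areas, but nearly maps the polygon $Z_{ij}$ along itself.

**Lemma 3.2.** *For all $i<j$,*
$$\mathcal A(Z_{ij})\le32\kappa\Big(88E_{ij}+12d_{ij}^2+\frac{d_{ij}(\delta_i+\delta_j)}{2q}\Big). \tag{3.4}$$

*Proof.* Write $Z,E,d$ for $Z_{ij},E_{ij},d_{ij}$. Let $m=\lfloor1/(4q)\rfloor$ and $\Phi=S^m$. Then $1/8\le mq\le1/4$, and $S^l$ and $P^l$ are $2$-Lipschitz for $0\le l\le m$. For these $l$,
$$\delta_{k+l}\le2\delta_k,\qquad d_{i+l,j+l}\le2d. \tag{3.5}$$
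In particular, $\delta_i+\delta_j\le3\sqrt E$. From (3.1) and (3.5),
$$\|\Phi u^k-u^{k+m}\|\le2\sum_{l=0}^{m-1}\|Su^{k+l}-u^{k+l+1}\|\le12mq\delta_k\le3\delta_k. \tag{3.6}$$
Let $Z'$ be the closed polygon with vertices $\Phi u^i,\dots,\Phi u^j$. We pass from $\Phi_nZ$ to $Z$ in three stages.

First, the closed polygon $\Phi_n[a,b]+[\Phi b,\Phi a]$ has length at most $4\|b-a\|$. By (2.4),
$$\mathcal A(\Phi_nZ-Z')\le4E+4d^2.$$

Second, join each $\Phi u^k$ to $u^{k+m}$. This writes $Z'-Z_{i+m,j+m}$ as a sum of quadrilaterals, one for each edge of $Z$. By (3.5) and (3.6), the quadrilateral belonging to $[u^k,u^{k+1}]$ has length at most $13\delta_k$. The one belonging to $[u^j,u^i]$ has length at most $4d+9\sqrt E$. By (2.4),
$$\mathcal A(Z'-Z_{i+m,j+m})\le84E+8d^2.$$

Third, for $0\le l<m$, the cycle $Z_{i+l+1,j+l+1}-Z_{i+l,j+l}$ is the quadrilateral with vertices $u^{i+l},u^{j+l},u^{j+l+1},u^{i+l+1}$. It splits into two triangles of total area at most
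$$\tfrac12d_{i+l,j+l}\,\delta_{j+l}+\tfrac12d_{i+l+1,j+l+1}\,\delta_{i+l}\le2d(\delta_i+\delta_j).$$
Summing over $l$ gives $\mathcal A(Z_{i+m,j+m}-Z)\le d(\delta_i+\delta_j)/(2q)$.

Altogether,
$$\mathcal A(Z)\le\mathcal A(\Phi_nZ)+88E+12d^2+\frac{d(\delta_i+\delta_j)}{2q}.$$
The factor in (2.7) is at most
$$\Big(1-\frac q{2\kappa}\Big)^m\le e^{-1/(16\kappa)}\le1-\frac1{32\kappa}.$$
Since $\mathcal A(Z)$ is finite, letting $n\to\infty$ proves (3.4). □

We now prove the basic inequality of this paper. It involves only the iterates, and makes no reference to a solution.

**Theorem 3.1.** *Let $T$ be area monotone with modulus $\mu\in(0,L]$, and let* (3.3) *hold. Then the iterates of Algorithm* 3.1 *satisfy, for all $i<j$,*
$$E_{ij}\le d_{ij}^2+120\kappa\,d_{ij}(\delta_i+\delta_j), \tag{3.7}$$
*and consequently*
$$\sum_{k=i}^{j-1}\|u^{k+1}-u^k\|^2\le(361\kappa)^2\|u^j-u^i\|^2. \tag{3.8}$$

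*Proof.* Keep the notation $Z,E,d$, and put $y^k=P_{p-1}u^k$. Apply (2.5) with $g=f$, taking $y=y^k$ on $[u^k,u^{k+1}]$ and $y=y^i$ on $[u^j,u^i]$. By (3.1),
$$\begin{aligned}I_f(Z)\le{}&f(u^{i+1},y^i)-f(u^j,y^i)+\sum_{k=i+1}^{j-1}\{f(u^{k+1},y^k)-f(u^k,y^k)\}\\&+2LE+Ld(d+2\delta_i).\end{aligned}$$
By (3.2), the first difference is at most $(\delta_id-\delta_i^2)/\rho$, and the $k$th term of the sum is at most $-\delta_k^2/\rho$. On the other hand, (2.6) gives $I_f(Z)\ge-6L\mathcal A(Z)$. Therefore
$$(1-2q)E\le6q\mathcal A(Z)+qd^2+(1+2q)\delta_id.$$
Substituting (3.4) and using $q\le q\kappa\le10^{-5}$, we find
$$0.83\,E\le0.024\,d^2+98\kappa\,d(\delta_i+\delta_j).$$
This implies (3.7). Since $\delta_i+\delta_j\le3\sqrt E$, we have $E\le d^2+360\kappa d\sqrt E$, and (3.8) follows. □

To obtain convergence of the whole sequence, we show that it cannot travel far and then return close to an earlier iterate.

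**Lemma 3.3.** *There is a constant $\Theta$, depending only on $q$ and $\kappa$, such that*
$$\operatorname{diam}\{u^i,\dots,u^j\}\le\Theta\,d_{ij},\quad\forall\, i<j. \tag{3.9}$$

*Proof.* By (3.4) and (3.8), both $\mathcal A(Z_{ij})$ and $E_{ij}$ are at most a constant times $d_{ij}^2$. Lemma 2.2 then gives $B=B(q,\kappa)\ge1$ such that $E_{ij}\le Bd_{ij}^2$ and, whenever $M(g)\le2$,
$$\sum_{k=i}^{j-1}\{g(u^{k+1},u^k)-g(u^k,u^k)\}\le g(u^j,u^i)-g(u^i,u^i)+Bd_{ij}^2. \tag{3.10}$$

Fix $N$, and let $C$ be the smallest constant for which (3.9) holds for all $i<j\le N$. It is finite, because $d_{ij}=0$ implies $E_{ij}=0$. We show that $C\le48B$.

We may assume $C\ge4$. Take $i<j\le N$ with $d=d_{ij}>0$ for which equality holds. There is $l\in[i,j]$ with $\|u^l-u^i\|\ge Cd/2$. Define the $1$-Lipschitz functions
$$h(u)=\|u-u^l\|,\qquad\psi(u)=\min\big\{\operatorname{dist}(u,\{u^i,\dots,u^l\}),\ h(u)/C\big\}.$$
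We have $\psi(u^k)=0$ for $i\le k\le l$. By the definition of $C$, we have $\psi(u^k)=h(u^k)/C$ for $l\le k\le j$.

Apply (3.10) to $g(v,u)=\psi(u)h(v)$, and write $h_k=h(u^k)$. Since $h_l=0$ and $h_j\ge Cd/4$, we obtain
$$Bd^2\ge\frac1C\sum_{k=l}^{j-1}h_k(h_{k+1}-h_k)\ge\frac{h_j^2-E_{ij}}{2C}\ge\frac{(C^2/16-B)d^2}{2C}.$$
Thus $C^2\le16(2C+1)B\le48CB$, and the lemma holds with $\Theta=48B$. □

**Theorem 3.2.** *Let $T$ be area monotone with modulus $\mu\in(0,L]$, and let* (3.3) *hold. Then either $\|u^k\|\to\infty$, or $u^k$ converges in norm to a solution of* (2.1).

*If $K$ has diameter at most $D<\infty$, the second alternative holds. In this case, for every integer $N\ge\kappa^4$ there is $k<2N$ such that*
$$\delta_k\le300D/\sqrt N, \tag{3.11}$$
*and $u^{k+1}$ is an $\epsilon$-solution with $\epsilon=600D/(\rho\sqrt N)$.*

*Proof.* Suppose that $\{u^k\}$ has a bounded subsequence. By (3.9), the whole sequence is bounded.

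Assume that it is not a Cauchy sequence. Then there are $r>0$ and indices $0=k_0<k_1<\cdots$ with $\|u^{k_{l+1}}-u^{k_l}\|\ge r$. Put $s=r/\Theta$. By (3.9),
$$\|u^a-u^b\|\ge s\quad\text{whenever } a\le k_l\text{ and } b\ge k_{l+1}. \tag{3.12}$$
For even $l$, define
$$h_l(u)=\min\big\{s,\ \operatorname{dist}(u,\{u^k:k\le k_l\})\big\},$$
$$\psi_l(u)=\max\big\{0,\ s/2-\operatorname{dist}(u,\{u^k:k_l\le k\le k_{l+1}\})\big\}.$$
By (3.12), at most one $\psi_l$ is nonzero at any point. Hence $g(v,u)=\sum\psi_l(u)h_l(v)$, summed over $l=0,2,\dots,2n-2$, satisfies $M(g)\le2$.

The value $h_l(u^k)$ is $0$ for $k\le k_l$ and $s$ for $k\ge k_{l+1}$. Between these indices, $\psi_l(u^k)=s/2$. So (3.10), with $i=0$ and $j=k_{2n}$, gives
$$ns^2/2\le s^2/2+B\|u^{k_{2n}}-u^0\|^2.$$
This is false for large $n$. Therefore $u^k$ converges. Its limit is a fixed point of $P$, and solves (2.1) by Lemma 3.1.

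Now let $\operatorname{diam}K\le D$. By (3.8), there are $i\in[0,N)$ and $j\in[2N,3N)$ with
$$\delta_i,\delta_j\le361\kappa D/\sqrt N\le361D/\kappa.$$
Then (3.7) gives $\sum_{k=N}^{2N-1}\delta_k^2\le(1+120\cdot722)D^2\le(300D)^2$. This proves (3.11), and Lemma 3.1 gives the last assertion. □

For an operator of modulus zero, we use the following regularized method.

**Algorithm 3.2**

Step 1. Given $u^0\in K$, $p\ge1$, $D\ge\operatorname{diam}K$ and $0<\epsilon\le LD$, set
$$\mu=\frac\epsilon D,\qquad T_\epsilon u=Tu+\frac\mu2(u-u^0),\qquad\rho=\frac{10^{-5}\mu}{4L^2}.$$

Step 2. Run Algorithm 3.1 with $T_\epsilon$ in place of $T$.

Step 3. Stop as soon as $\|u^{k+1}-u^k\|\le\rho\epsilon/4$, and return $u^{k+1}$.

**Theorem 3.3.** *If $T$ is area monotone and $K$ is bounded, Algorithm* 3.2 *returns an $\epsilon$-solution of* (2.1) *after at most $C_0(LD/\epsilon)^4$ iterations, where $C_0$ is an absolute constant.*

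*Proof.* The operator $T_\epsilon$ has modulus $\mu$. Theorem 3.2 applies with $2L$ in place of $L$ and $\kappa=2LD/\epsilon$. Since $\rho\epsilon=10^{-5}D/\kappa^2$, inequality (3.11) implies the stopping test as soon as $N\ge(1.2\cdot10^8)^2\kappa^4$. By Lemma 3.1, the output is an $(\epsilon/2)$-solution for $T_\epsilon$. Finally, $\|T_\epsilon u-Tu\|\le\epsilon/2$ on $K$. □

We now show that the hypothesis on $T$ cannot be weakened.

**Theorem 3.4.** *Let $T\colon H\to H$ be Lipschitz continuous, and let $p\ge1$. The following statements are equivalent.*

(i) *The operator $T$ is area monotone.*

(ii) *For every nonempty bounded closed convex set $K$ and every admissible, strongly skew-symmetric bifunction on $K$, there is $\rho_0>0$ such that Algorithm* 3.1 *converges in norm to a solution for all $\rho\in(0,\rho_0]$ and $u^0\in K$.*

*If* (i) *fails, there is such a problem on a disc which has exactly one solution, and for which, for all small $\rho$, the algorithm converges from no other starting point.*

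*Proof.* Assume (i), and let $\varphi$ be strongly skew-symmetric with constant $\sigma$. Replace $T$ by $T+\sigma I$ and $\varphi(v,u)$ by $\varphi(v,u)-\sigma\langle u,v\rangle$. This changes neither the problem nor the iterates. The new operator has modulus $2\sigma$ and the new bifunction is admissible, so Theorem 3.2 gives (ii).

Suppose that (i) fails. Let $\Pi$ be the plane of a triangle with negative flux, and let $T_\Pi$ be the tangential component of $T$ on $\Pi$. By the divergence theorem for Lipschitz fields, $T_\Pi$ has at some point a derivative $B_0$ with negative trace, say $\operatorname{tr}B_0=-4\sigma$. Translate this point to the origin. Let $K$ be the closed unit disc of $\Pi$, let $Q$ be the rotation of $\Pi$ by a right angle, and put
$$\varphi(v,u)=\langle\sigma u+\omega Qu-T(0),v\rangle.$$
This bifunction is admissible and strongly skew-symmetric. Problem (2.1) becomes the classical variational inequality on $K$ for
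$$Fu=T_\Pi u-T_\Pi(0)+\sigma u+\omega Qu.$$

Choose $\omega>\operatorname{Lip}(T)$ so large that $B_1=DF(0)=B_0+\sigma I+\omega Q$ has positive determinant. At a solution, $Fu$ is a multiple of $u$. Since $\langle Fu,Qu\rangle\ge(\omega-\operatorname{Lip}(T))\|u\|^2$, the only solution is $0$. As $\operatorname{tr}B_1=-2\sigma$, both eigenvalues of $B_1$ have negative real part. Hence there is a symmetric positive definite matrix $G$ with $\langle Gu,B_1u\rangle=-\|u\|^2$ on $\Pi$.

Let $L=\operatorname{Lip}(T)+M(\varphi)$ and $q=\rho L\le1/3$. The point $P_lu$ is the projection of $u-\rho F(P_{l-1}u)$ onto $K$, and $P_l0=0$. By Lemma 3.1,
$$\|P_lu-u\|\le\rho\|F(P_{l-1}u)\|\le\tfrac32q\|u\|\le\tfrac12\|u\|.$$
In particular, $Pu\ne0$ if $u\ne0$. For $\|u\|\le1/2$ the projection is inactive, so that $Pu=u-\rho Fy$ with $\|y-u\|\le\frac32q\|u\|$. If $\rho$ and $\|u\|$ are small enough, then $\langle Gu,Fy\rangle\le-\frac12\|u\|^2$, and therefore
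$$\langle GPu,Pu\rangle\ge\langle Gu,u\rangle+\rho\|u\|^2.$$
A sequence of nonzero iterates thus cannot tend to $0$. Any limit would be a solution, so the sequence does not converge. □

**Remark 3.1.** The comparison of resolvent methods is raised as an open problem in [4]. Theorem 3.4 gives one answer: for small steps, the one-step, two-step and three-step versions of Algorithm 3.1 work for exactly the same operators. It also shows that pseudomonotonicity is not sufficient for them. For example, $Tu=(2-\sin u_1,0)$ is pseudomonotone on $\mathbb R^2$, but its divergence is negative at the origin.

The next weaker condition asks for nonnegative flux out of tetrahedra. One might hope to treat it by other algorithms. In infinite dimension this is impossible, even with a positive modulus. Lipschitz self-maps of a ball without approximate fixed points are known [13]; the point of the following result is the flux condition. The construction follows the idea of [8] of guiding a field along a tube.

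**Theorem 3.5.** *There are a Lipschitz operator $T$ on $H=L^2(\mathbb R)$ and $\epsilon_0>0$ with the following properties. The flux of $T$ out of every nondegenerate tetrahedron, taken in its affine hull, is at least twice its volume. Problem* (2.1) *on the closed unit ball, with $\varphi=0$, has no $\epsilon_0$-solution.*

*Proof.* We first construct an infinitely long curve. Take $\chi\in C_c^\infty(\mathbb R)$ of norm one. Let $\alpha$ be smooth and nondecreasing, with $\alpha(t)=t$ for $t\le1/3$ and $\alpha(t)=1/2$ for $t\ge1$. Let $\beta$ be smooth, with $\beta=0$ for $t\le1/4$, $\beta'>0$ for $t>1/4$, and $\beta'=1$ for $t\ge1$.

The curve $t\mapsto\alpha(t)\chi(\cdot-\beta(t))$ is regular and injective. Let $\gamma(s)$ be its arclength parametrization with $\gamma(0)=0$, and let $\tau=\gamma'$. Then $\gamma(s)=s\chi$ for $s\le1/4$, and
$$\tfrac14\le\|\gamma(s)\|\le\tfrac12,\qquad\langle\gamma(s),\tau(s)\rangle\ge0\qquad\text{for } s\ge1/4.$$
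The tail of the curve is an orbit of translations, and distant translates of $\chi$ are orthogonal. Hence $c_0=\sup\|\gamma''\|$ is finite and, for each $\eta>0$, the distance $\|\gamma(s)-\gamma(s')\|$ is bounded away from zero for $|s-s'|\ge\eta$.

It follows that $\gamma$ has a tubular neighborhood of some radius $2r_0$. We may assume $r_0\le1/32$ and $c_0r_0\le1/100$. In this neighborhood, write $u=\gamma(s)+rn$, where $r\ge0$, $\|n\|=1$ and $n\perp\tau(s)$. Then
$$\nabla s=\frac{\tau}{1-r\langle n,\gamma''\rangle},\qquad\nabla r=n\quad(r>0).$$

Put $c=r_0^{3/2}/16$, and define $r_1\in(0,r_0)$ by $c(r_1^{-1/2}-r_0^{-1/2})=12$. Set
$$a(r)=12r/r_1,\qquad b(r)=-2,\qquad 0\le r\le r_1,$$
$$a(r)=c(r^{-1/2}-r_0^{-1/2}),\qquad b(r)=\tfrac14\min\{a(r),4-a(r)\},\qquad r_1\le r\le r_0.$$
Define
$$Tu=u+a(r)n+b(r)\tau(s)$$
in the tube $r\le r_0$, and $Tu=u$ elsewhere. This operator is Lipschitz contin, since it is continuous and piecewise smooth with bounded derivative.

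Consider the flux. In the tube, away from $r=0,r_1,r_0$ and $a(r)=2$,
$$DT=I+\frac ar(I-\tau\otimes\tau-n\otimes n)+a'\,n\otimes n+b'\,\tau\otimes n+Y,$$
where $Y$ is a sum of two operators of rank at most one, with norms at most $2c_0a$ and $2c_0|b|$. The trace of $DT$ on any three-dimensional subspace is therefore at least
$$3+\frac ar+\min\{a',0\}-|b'|-2c_0(a+|b|).$$
For $r<r_1$, this is at least $3$. For $r_1<r<r_0$, we have $|b'|=|a'|/4$ and $|b|\le a/4$, so it is at least
$$3+\frac c4r^{-3/2}-c\,r_0^{-1/2}r^{-1}\ge2.$$
The last inequality is checked separately for $r\le r_0/16$ and $r>r_0/16$.

On an affine three-dimensional space, the set $\{r=0\}$ is null, and the tangential gradient of $r$ vanishes almost everywhere on each level set of $r$. So the exceptional radii do not affect the almost everywhere bound. The divergence theorem now gives the flux property.

Next, we bound $\|Tu\|$ from below. Outside the tube, $\|Tu\|=\|u\|>r_0$. Inside it,
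$$\langle Tu,\tau\rangle=\langle\gamma,\tau\rangle+b,\qquad\langle Tu,n\rangle=\langle\gamma,n\rangle+r+a.$$
We distinguish three cases.

Case 1. If $r\le r_1$, then $\langle Tu,\tau\rangle\le-3/2$.

Case 2. If $r>r_1$ and $s\le1/4$, then $\langle\gamma,n\rangle=0$, so $\langle Tu,n\rangle\ge r_1$.

Case 3. Let $r>r_1$ and $s>1/4$. If $a\ge2$, then $\langle Tu,n\rangle\ge3/2$. If $1/16\le a\le2$, then $\langle Tu,\tau\rangle\ge1/64$. If $a\le1/16$, then $\|Tu\|\ge\|\gamma\|-r-a-|b|\ge1/8$.

Thus $\|Tu\|>\epsilon_0:=\frac12\min\{r_1,1/64\}$ everywhere, and no interior point of the ball is an $\epsilon_0$-solution.

Finally, let $\|u\|=1$. Either $Tu=u$, or $u$ lies in the tube with $-1\le s<0$, in which case $\langle Tu,u\rangle=1+ar+bs\ge1/2$. Testing with $v=0$ shows that $u$ is not an $\epsilon_0$-solution. □

## 4. CONCLUSIONS

For Lipschitz operators and admissible, strongly skew-symmetric bifunctions on bounded domains, area monotonicity is the exact condition under which resolvent methods with small steps always converge. It allows several isolated solutions and needs no Minty condition. In its strong form it gives existence and norm convergence on bounded sets without compactness, and its analogue for volumes does not.

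The methods use only values of $T$ and resolvents with a frozen second argument. We do not claim that the exponent $4$ in Theorem 3.3 is optimal. Large step sizes, and data that are merely continuous, are not covered by our results.
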